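# Switching between variable metric formulae

Claude

*Autonomous unpublished manuscript*

Variable metric algorithms which switch between the BFGS and DFP formulae, as proposed by Fletcher in 1970, are analysed for strongly convex functions with a Lipschitz gradient. Suppose that the steps satisfy Wolfe's conditions, and that of order $k^\nu$ of the first $k$ updates use a member of the convex class other than BFGS. Then the error converges linearly if $\nu<1/2$, falls at least as fast as $\exp(-ck^{2-3\nu})$ if $1/2\le\nu<2/3$, and tends to zero if $\nu=2/3$. Examples in two variables show that the middle rate is attained, and that convergence can fail whenever $2/3<\nu<1$. In these examples the formula is chosen by Fletcher's own test. A further example shows that his basic algorithm can fail while accepting a unit step on every iteration. In contrast, the dual of his test gives convergence with Wolfe steps, however often it selects the DFP formula.

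## 1. Motivation

The problem considered is to minimise a function $F(x)$ of $n$ variables which is strongly convex with modulus $m>0$, and whose gradient $g$ has Lipschitz constant $L$. A variable metric algorithm holds a positive definite matrix $H$, with inverse $\Gamma$, and takes a step $\delta=-\alpha Hg$, $\alpha>0$. A star marks values on the next iteration, so that $\delta=x^*-x$ and $\gamma=g^*-g$. The DFP and BFGS updating formulae are

$$\Gamma_D^*=\Big(I-\frac{\gamma\delta^T}{\delta^T\gamma}\Big)\Gamma\Big(I-\frac{\delta\gamma^T}{\delta^T\gamma}\Big)+\frac{\gamma\gamma^T}{\delta^T\gamma},\tag{1}$$

$$\Gamma_B^*=\Gamma-\frac{\Gamma\delta\delta^T\Gamma}{\delta^T\Gamma\delta}+\frac{\gamma\gamma^T}{\delta^T\gamma}.\tag{2}$$

Fletcher (1970) singled out the *convex class*

$$H^*=(1-\phi)H_D^*+\phi H_B^*,\qquad 0\le\phi\le1,\tag{3}$$

and showed that $H_B^*-H_D^*$ is positive semi-definite, of rank at most one. Two scalars will be needed throughout:

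$$a=\gamma^TH\gamma/\delta^T\gamma,\qquad b=\delta^T\Gamma\delta/\delta^T\gamma .$$

It is well known that $ab\ge1$, $\det H_D^*=a^{-1}\det H$ and $\det H_B^*=b\det H$.

Fletcher did not recommend using (2) alone. He wished to vary $\phi$ so that $H$ would become neither singular nor unbounded once exact linear searches were dropped. His rule, here called *Fletcher's test*, is

$$\text{use DFP if } a>1,\text{ and BFGS otherwise.}\tag{4}$$

It was later taken up in the program MINUIT (James and Roos, 1975). Fletcher left convergence for non-quadratic functions open.

Except where unit steps are specified, the steps are assumed to satisfy Wolfe's conditions

$$F^*-F\le\mu g^T\delta,\qquad g^{*T}\delta\ge\sigma g^T\delta,\tag{5}$$

with constants $0<\mu<\frac12$ and $\mu<\sigma<1$. For convex functions these follow, with $\sigma=1-\mu$, from the pair of conditions $\mu\le(F^*-F)/g^T\delta\le1-\mu$ which Fletcher discusses.

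With exact searches all members of (3) generate the same points (Dixon, 1972), and these converge for smooth strongly convex functions (Powell, 1971). Under (5), Powell (1976) proved convergence for BFGS. Byrd, Nocedal and Yuan (1987) extended his theorem to parameters which stay bounded away from the DFP end of the class. Recently Liu, Wang, Wen, Zhang and Yuan (2026) have shown that DFP, used on every iteration, can fail.

A switching algorithm falls between these results. It might be expected that the BFGS iterations would repair any harm done by the others, certainly if they are in a large majority. It is shown here that this is false, and the permissible frequency of DFP iterations is found, with best possible exponents. The results are described in Sections 2 to 5, and the formal statements and proofs are in Section 6.

## 2. A new measure of progress

The usual analysis of BFGS follows the trace and determinant of $\Gamma$ (Powell, 1976; Byrd and Nocedal, 1989). It allows a delay proportional to the trace before the function must fall appreciably, as in the explicit bounds of Jin, Jiang and Mokhtari (2024). This is too weak for the present purpose, because occasional DFP iterations can make the trace grow faster than any power of $k$.

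Dividing $F$ by $m$ and multiplying $H$ by $m$ does not alter the iterates, so $m=1$ is assumed in the convergence proofs. Put

$$\epsilon=\mu(1-\sigma)/L,\qquad M=2L/\epsilon,\qquad \eta=\frac{\epsilon}{1+2\epsilon},\qquad \rho=\frac{(1+\epsilon/2)^2}{1+2\epsilon}<1,$$

and define

$$P=\max_z\Big\{F(x)-F(z)-\frac{(z-x)^T\Gamma(z-x)}{2M}\Big\}.\tag{6}$$

This is the gap between $F$ and its envelope in the sense of Moreau (1965), taken in the current metric. Roughly, it is the reduction in $F$ still available along directions in which $H$ is not nearly singular. The measure to be used is

$$\Psi=\frac{P\,\det(I+\Gamma/M)^2}{\det(\Gamma/M)^{\eta}}.\tag{7}$$

Lemma 2 shows that $L\Psi$ bounds the error $f=F-\min F$, and that *every* BFGS iteration gives $\Psi^*\le\rho\Psi$, however poor $H$ may be. Hence the delay caused by a bad matrix depends only on the logarithms of its eigenvalues. The lemma also bounds the increase in $\Psi$ which any other member of (3) can cause.

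## 3. The frequency of switching

Let $N_k$ be the number of the first $k$ iterations on which $\phi\ne1$. These iterations, and the values of $\phi\in[0,1)$ used on them, may be chosen in any way. Table 1 summarises Theorems 1 and 3.

**Table 1. Worst case behaviour under (5) when $N_k$ is of order $k^\nu$**

| Frequency | Guarantee | Example in two variables |
|---|---|---|
| $\nu<1/2$ | $f_k\le C\exp(-ck)$ | |
| $1/2\le\nu<2/3$ | $f_k\le C\exp(-ck^{2-3\nu})$ | exponent $2-3\nu$ attained |
| $\nu=2/3$ | $f_k\to0$ | |
| $2/3<\nu<1$ | none | $f_k\not\to0$ |

There are thus two thresholds. When $N_k$ is of order $k^{1/2}$, the guarantee drops abruptly from $\exp(-ck)$ to $\exp(-c\sqrt k)$. Beyond $k^{2/3}$ convergence itself can be lost, although the proportion of BFGS iterations still tends to one.

The exponent $2/3$ can be explained as follows. A DFP iteration which reduces the error by a fraction $\theta$ can increase $\log\|\Gamma\|$ by about $\sqrt\theta$. If the error does not tend to zero then $\sum\theta$ is finite, so $N$ such iterations can raise $\log\|\Gamma\|$ to nearly $N^{1/2}$. Each of them can then waste about $\log\|\Gamma\|$ of the BFGS iterations which follow. Altogether nearly $N^{3/2}$ iterations can be wasted.

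## 4. Fletcher's test

In the examples of Table 1 the DFP iterations are exactly those selected by (4). The functions are arbitrarily small perturbations of $\frac12|x|^2$, and the linear searches meet any prescribed relative tolerance. In the failing cases the hessian is Hölder continuous, and any exponent less than one can be obtained by taking $\nu$ close enough to one.

The iterates circle the origin in cycles, with $H$ nearly singular. The first step of a cycle turns through a small angle $r$. A slight perturbation of the gradient makes $a$ exceed one, so DFP is chosen and $H$ becomes more singular. The remaining steps lie almost along a single line, and so hardly change $\det H$. The gain in singularity is proportional to $r$, whereas the reduction in $F$ is proportional only to $r^2$.

Iterates which approach a circle, and the device of fitting a function to them by disjoint local perturbations of a quadratic, are due to Liu *et al.* (2026). The cycle used here is different, because it has to survive long runs of BFGS updates and to obey (4).

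Fletcher's basic algorithm accepts $\alpha=1$ whenever the first condition in (5) holds and $\delta^T\gamma>0$. Theorem 4 gives a failure in which this happens on every iteration. Alternate steps there are too short for the second condition in (5), which that algorithm does not enforce. The cause is nevertheless the switch, since BFGS with a backtracking step rule converges on such functions (Byrd and Nocedal, 1989).

## 5. The dual test

The interchanges $H\leftrightarrow\Gamma$, $\delta\leftrightarrow\gamma$ exchange DFP with BFGS, and $a$ with $b$. This is the duality by which Fletcher found (2). Applied to his test it gives

$$\text{use BFGS if } b>1,\text{ and DFP otherwise.}\tag{8}$$

No extra work is involved, since $\delta^T\Gamma\delta=-\alpha g^T\delta$. Other rules based on the same two scalars are considered by Al-Baali (1993).

Because $ab\ge1$, tests (4) and (8) give different matrices only when both $a$ and $b$ exceed one. This case decides the question of convergence. Theorem 2 shows that under (5) the dual test converges for every function considered here, with no limit on the number of DFP iterations.

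Some limitations should be noted. No rate of convergence is proved for (8) beyond that supplied by Theorem 1. The examples do not cover functions with a Lipschitz hessian. They are worst cases in exact arithmetic, and make no claim about typical problems or about programs with further safeguards.

## 6. Some theorems

Norms are Euclidean, and it is assumed that no gradient vanishes. Until the end of Theorem 2, $F$ is as in Section 1, the updates belong to (3), and (5) holds. Write

$$q=g^THg,\qquad d=F-F^*,\qquad\theta=d/f .$$

With $m=1$, the standard inequalities $|g|^2\ge2f$ and $|\gamma|^2\le L\delta^T\gamma$ hold. By (5), $\delta^T\gamma\ge(1-\sigma)\alpha q$, so $b=\alpha^2q/\delta^T\gamma\le\alpha/(1-\sigma)$. Since $d\ge\mu\alpha q$, it follows that

$$d\ge\epsilon Lbq,\qquad \|\Gamma\|\ge|g|^2/q\ge2\epsilon Lb/\theta .\tag{9}$$

**Lemma 1:** *On a BFGS iteration, $\|\Gamma^*\|\le\|\Gamma\|+L$ and $\operatorname{tr}\Gamma^*\le\operatorname{tr}\Gamma-|g|^2/q+L$. On any iteration,*

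$$\|\Gamma^*\|\le\big(\sqrt{\|\Gamma\|}+\sqrt{Lb}\big)^2+L,\qquad \operatorname{tr}\Gamma^*\le\operatorname{tr}\Gamma+2\sqrt{Lb\|\Gamma\|}+L(1+b).$$

*Proof:* The term subtracted in (2) is $gg^T/q$, and the term added has norm and trace at most $L$. This gives the first assertion. In general $H^*\succeq H_D^*$, so it suffices to consider (1). For a unit vector $z$, the vector $\delta\,\gamma^Tz/\delta^T\gamma$ has $\Gamma$-norm at most $\sqrt{Lb}$, which gives the bound on the norm. Also

$$\operatorname{tr}\Gamma_D^*=\operatorname{tr}\Gamma-2\gamma^T\Gamma\delta/\delta^T\gamma+(1+b)|\gamma|^2/\delta^T\gamma,$$

and Cauchy's inequality gives the bound on the trace.

**Lemma 2:** *The measure (7) satisfies $f\le L\Psi$ and*

$$\Psi^*\le\rho\,\min(h,\,1+\|\Gamma^*\|)^2\,\Psi,\tag{10}$$

*where $h=\det\Gamma^*/\det\Gamma_B^*=b\det\Gamma^*/\det\Gamma$. In particular $\Psi^*\le\rho\Psi$ on a BFGS iteration.*

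*Proof:* Let $A=I+\Gamma/M$. Substituting the quadratic upper and lower bounds for $F(z)$ in (6) gives

$$\frac{|g|^2}{2L\|A\|}\le P\le\tfrac12g^TA^{-1}g .$$

Hence $P\det A\ge f/L$. Also $\det A\ge\det(\Gamma/M)^\eta$, because $1+t\ge t^\eta$ for $t>0$. Thus $f\le L\Psi$.

Define $\zeta=g^TA^{-1}g/(Mq)$. Then $0<\zeta<1$ and $P\le\frac12M\zeta q$. Let $U(z)$ be the function maximised in (6), and $\hat z$ its maximiser. Strong convexity gives

$$U(z)\le P-\tfrac12t^2,\qquad t=\|z-\hat z\|_A .$$

Since $U(x)=0$, we have $\|x-\hat z\|_A\le\sqrt{2P}$.

The matrix $\bar\Gamma=\Gamma-gg^T/q$ is positive semi-definite, satisfies $\bar\Gamma\preceq\Gamma_B^*\preceq\Gamma^*$, and annihilates $\delta$. Therefore

$$(z-x^*)^T\Gamma^*(z-x^*)\ge(z-x)^T\bar\Gamma(z-x),$$

and so

$$U^*(z)+d\le U(z)+\frac{(g^T(z-x))^2}{2Mq}\le P-\tfrac12t^2+\tfrac12\zeta\big(\sqrt{2P}+t\big)^2 .$$

Maximising over $t$ gives

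$$P^*\le P/(1-\zeta)-d .$$

By (9), $d/P\ge\epsilon^2b/\zeta$. Thus $R=(1-\zeta)^2P^*/P$ satisfies

$$R\le1-\zeta-(1-\zeta)^2\epsilon^2b/\zeta\le1-2(1-\zeta)\epsilon\sqrt b .$$

The first of these inequalities also gives $R\le1-\zeta$, so $R\le1-2R\epsilon\sqrt b$. By the weighted inequality of the means,

$$R\le\frac1{1+2\epsilon\sqrt b}\le\frac{b^{-\eta}}{1+2\epsilon}.\tag{11}$$

Next, $I+\bar\Gamma/M\succeq I$ has determinant $(1-\zeta)\det A$. Adding $\gamma\gamma^T/(M\delta^T\gamma)$ produces $A_B^*=I+\Gamma_B^*/M$, and multiplies the determinant by at most $1+L/M=1+\epsilon/2$.

Finally $\Gamma^*=\Gamma_B^*+ww^T$ for some vector $w$, by the rank one property of (3). Since $M\ge1$,

$$\det A^*/\det A_B^*=1+w^T(MI+\Gamma_B^*)^{-1}w\le\min(h,\,1+\|\Gamma^*\|).$$

Also $\det\Gamma^*\ge b^{-1}\det\Gamma$. Substituting these bounds and (11) in (7) proves (10).

**Theorem 1:** *There are positive constants $c_1,c_2,C$, depending only on $m,L,\mu,\sigma$ and the initial matrix, such that*

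(i) *if $N_k\le c_1\sqrt k$, then $f_k\le Cf_0\exp(-c_2k)$;*

(ii) *if $N_k>c_1\sqrt k$, then $f_k\le Cf_0\exp(-c_2k^2/N_k^3)$.*

*Moreover, if $\liminf N_k/k^{2/3}<\infty$, then the iterates converge to the minimum.*

*Proof:* Let $\ell_k=\log(f_0/f_k)$, and let $S_k$ be the sum of $\sqrt{\theta_j}$ over those $j<k$ for which $\phi_j\ne1$. Since $\theta_j\le1$ and $\sum_{j<k}\theta_j\le\ell_k$,

$$S_k\le\min\big(N_k,\sqrt{N_k\ell_k}\big).$$

By (9), $Lb\le\theta\|\Gamma\|/(2\epsilon)$. Lemma 1 therefore shows that for all $j\le k$,

$$1+\|\Gamma_j\|\le T_k=(1+\|\Gamma_0\|+Lk)\exp\big(\sqrt{2/\epsilon}\,S_k\big).$$

Lemma 2 now gives $f_k\le L\Psi_0\rho^kT_k^{2N_k}$. Taking logarithms, and using $P_0\le f_0$, we obtain

$$k\le K\{1+\ell_k+N_k\log(k+1)+N_kS_k\},\tag{12}$$

where $K$ depends only on the stated quantities.

If $N_k\le c_1\sqrt k$ with $Kc_1^2=\frac14$, then $KN_kS_k\le k/4$. So (12) gives $\ell_k\ge k/(2K)$ when $k$ is large. Small $k$ are covered by the choice of $C$, and (i) follows.

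Assertion (ii) is trivial if $N_k\ge k^{2/3}$ or if $k$ is bounded. Otherwise (12) gives $k\le2K(\ell_k+N_k^{3/2}\sqrt{\ell_k})$. Hence $\ell_k$ is at least a constant multiple of $\min(k,k^2/N_k^3)$. As $k^2/N_k^3\le k/c_1^3$, (ii) follows.

Suppose finally that $f_k\not\to0$. Then $\ell_k$ is bounded and $\sum\theta_j$ converges. For any fixed $i$,

$$S_k\le i+\Big(N_k\sum_{j\ge i}\theta_j\Big)^{1/2}.$$

Divide (12) by $k$, and let $k\to\infty$ through values for which $N_k\le K'k^{2/3}$. The result is $1\le KK'^{3/2}(\sum_{j\ge i}\theta_j)^{1/2}$, which is false for large $i$. Thus $f_k\to0$, and strong convexity completes the proof.

**Theorem 2:** *If BFGS is used whenever $b>1$, and any member of the convex class is used otherwise, then the iterates converge to the minimum. In particular this holds for the dual test (8).*

*Proof:* Every iteration either uses BFGS or has $b\le1$. By Lemma 1, $\sqrt{\|\Gamma\|}$ increases by at most $2\sqrt L$ on each iteration. So $\|\Gamma_k\|=O(k^2)$, and the trace increases by $O(k)$ on iteration $k$.

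Let $\sum'$ denote a sum over BFGS iterations with $j<k$. Since the trace stays positive, Lemma 1 and (9) give $\sum' b_j/\theta_j=O(k^2)$.

Suppose that $f_k\not\to0$, so that $\sum\theta_j$ converges. For fixed $i$, Cauchy's inequality gives

$${\sum_{j\ge i}}'\sqrt{b_j}\le O(k)\Big(\sum_{j\ge i}\theta_j\Big)^{1/2},$$

with a constant independent of $i$. Hence $\sum'\sqrt{b_j}=o(k)$. Now $\log b\le\sqrt b$, and $b\le1$ on the other iterations. Also $\det\Gamma_k=O(k^{2n})$. Therefore

$$\prod_{j<k}h_j=\frac{\det\Gamma_k}{\det\Gamma_0}\prod_{j<k}b_j\le e^{o(k)} .$$

By Lemma 2, $f_k\le L\Psi_0\rho^ke^{o(k)}\to0$, which is a contradiction.

**The examples.** From now on $n=2$. Points and gradients are assigned first, and a function is fitted to them afterwards.

Let $v^\perp$ denote $v$ turned clockwise through a right angle. If $\delta=|\delta|v$ and $\gamma=|\delta|(\kappa v+\omega v^\perp)$ with $\kappa>0$, then the equation $H^*\gamma=\delta$ forces

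$$H^*=\kappa^{-1}\{vv^T+(\det H^*)zz^T\},\qquad z=\kappa v^\perp-\omega v.\tag{13}$$

The choice of formula therefore affects only the ratio $\det H^*/\det H$, which is $1/a$ for DFP and $b$ for BFGS.

Fix $0<\tau<\frac14$, $0\le\beta<1$ and $s\ge0$, with $s(1+\beta)<1$. The iterations are grouped in cycles $j=J,J+1,\ldots$, with parameters

$$r_j=\bar r j^{-s},\qquad\omega_j=\bar\omega r_j^\beta .$$

In Lemmas 3 and 4 the constants implied by $O$, and by $\asymp$ (bounds in both directions), depend only on $\tau$. The number $\bar\omega\le1$ is chosen small first. Then $\bar r$ is chosen so that all $r_j/\omega_j$ are sufficiently small. Lastly $J$ is chosen so that $\omega_jr_j\ge16/j$ for $j\ge J$. Since $r_{j+1}\ge r_je^{-1/j}$, this ensures

$$r_{j+1}^8\ge r_j^8\exp(-\omega_jr_j/2),\qquad r_j-r_{j+1}\le r_j^2.\tag{14}$$

**Definition:** The algorithm is *ready for cycle $j$* if

- $g=x$ and $\lambda_j=\det H\le r_j^8$;
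- $H$ has the form (13), with a unit vector $u$ in place of $v$ and with $|\kappa-1|,|\omega|\le r_j^2$;
- $x$ is a positive multiple of $u^\perp-tu$, where $0.9r_j\le\lambda_j/t\le r_j$.

The initial data are $H=uu^T+r_J^8u^\perp u^{\perp T}$ and $x=g=u^\perp-r_J^7u$, which are ready for cycle $J$.

**Lemma 3:** *Let the formula be chosen by Fletcher's test. If the algorithm is ready for cycle $j$, then it can be made ready for cycle $j+1$ either* (A) *in $m_j=\lfloor\log\lambda_j/(8\log\tau)\rfloor$ steps, or* (B) *in two steps with $\alpha=1$. In both cases:*

(i) *$g=x$ at every point except the end $y_j$ of the first step $\delta$, where $g=y_j+e_j$ and $|e_j|\le2\omega_j|\delta|$;*

(ii) *the first update is DFP, and all updates after the third are BFGS;*

(iii) $\exp(-5\omega_jr_j)\le\lambda_{j+1}/\lambda_j\le\exp(-\omega_jr_j/2)$;

(iv) *every step reduces $|x|$ and increases the polar angle of $x$. Over the cycle $\log|x|$ falls by $\asymp r_j^2$ and the angle increases by $O(r_j)$. The first two steps in* (A)*, and the second step in* (B)*, each increase the angle by $\asymp r_j$.*

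*Proof:* Drop the suffix $j$. Scaling all points and gradients by a common factor does not affect the updates, so let $|x|=1$ initially.

*The first step.* By the definition, $-Hx$ has length $\asymp\lambda/r$, and is a positive multiple of

$$t(1+O(r^2))u-\lambda(1+O(r^2))u^\perp .$$

Its direction is therefore $v=u\cos\psi-u^\perp\sin\psi$, where $r/2\le\psi\le2r$. Also $-v^Tx=\sin(\psi+\arctan t)\asymp r$. Whatever the step length, assign

$$e=|\delta|\{(\kappa-1)v+\omega v^\perp\},\qquad|\kappa-1|\le r^2,$$

where $\omega=\omega_j$ and $\kappa$ is specified below. Then $\gamma=|\delta|(\kappa v+\omega v^\perp)$. Since $u^Tv^\perp=\sin\psi$,

$$a=(\cos\psi+\omega\sin\psi)^2+O(r^2)=1+2\omega\psi+O(r^2)>1.\tag{15}$$

So DFP is selected, and $\det H$ is divided by $a$.

*A later step.* Let $H$ be given by (13), where $v$ and $\kappa$ now belong to the preceding step. Suppose that $\kappa\asymp1$, $|z|=O(1)$, $|g|=O(1)$ and $\det H=O(\lambda)$. Suppose also that $p=-v^Tg>0$ and that $\lambda/p^2$ is small. Then

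$$-Hg=\kappa^{-1}(pv+O(\lambda)),\qquad g^THg=\kappa^{-1}(p^2+O(\lambda)).\tag{16}$$

The new direction is thus $v'=v+O(\lambda/p)$, and

$$\delta^T\Gamma\delta/|\delta|^2=g^THg/|Hg|^2=\kappa(1+O(\lambda/p^2)).$$

Now $\gamma=\delta-e$ on the second step, and $\gamma=\delta$ thereafter. It is checked below that on the second step

$$|e|=O(|\delta|),\qquad v^Te=O(\lambda/p^2)|\delta|.\tag{17}$$

Hence both $\delta^T\gamma$ and $\kappa\gamma^TH\gamma$ equal $|\delta|^2(1+O(\lambda/p^2))$. Whichever formula is selected, it follows that

$$\det H^*/\det H=\kappa(1+O(\lambda/p^2)).\tag{18}$$

The next value of $\kappa$ is $1+O(\lambda/p^2)$, and the next $z$ is bounded.

*Case* (A). Take $\kappa=1$ on the first step. On every step but the last, move the fraction $1-\tau$ of the way to the point of the line nearest the origin. The first two steps then have lengths $\asymp r$, and $v^Te=0$, so (17) holds.

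By (16), each later step but the last multiplies $p$ by $\tau(1+O(\lambda/p^2))$. Also $r\tau^{m_j}\ge\lambda^{1/4}$. By induction, $p\asymp r\tau^i$ after $i<m_j$ steps, and the sum of the quantities $\lambda/p^2$ is $O(\lambda^{1/2})=O(r^4)$. The product of the ratios (18) is therefore $1+O(r^4)$.

Stop the last step, whose direction is $v'$, at the point where

$$-v'^Tx/(v'^{\perp T}x)=\lambda_j/r_{j+1}.\tag{19}$$

Since $\lambda_j/r_{j+1}=O(\lambda^{7/8})$, this leaves a positive fraction, less than $\tau$, of the distance to the nearest point.

Note that $m_j\ge3$. After the third step, (13) has $\kappa=1$ and $\omega=0$, so $H\preceq I$. Each subsequent step therefore has $a\le1$ and uses BFGS.

*Case* (B). The first step has length $O(\lambda/r)$. So $p\asymp r$, the second step has length $\asymp r$ by (16), and (17) holds. At the end of the second step,

$$-v'^Tx=p(1-1/\kappa)+O(\lambda/r).$$

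This is negative for $\kappa=1-r^2$, and positive of order $r^3$ for $\kappa=1+r^2$. The first update is DFP throughout this interval, so the second step depends continuously on $\kappa$. As $\lambda_j/r_{j+1}=O(r^7)$, a value of $\kappa$ can be chosen for which (19) holds.

The ratio (18) is $1+O(r^2)$. On the second step $|\gamma-\delta|=O(r^6)|\delta|$, so the final matrix has the form required by the definition.

*Conclusion.* In both cases (15) now gives $\lambda_{j+1}/\lambda_j=1-2\omega\psi+O(r^2)$, which proves (iii). With (14) and (19), this shows that the algorithm is ready for cycle $j+1$.

All directions in the cycle are within $O(r)$ of $u$, and all points are within $O(r)$ of $u^\perp$. Each step stops short of the point of its line nearest the origin. The total length is $O(r)$, and the steps named in (iv) have length $\asymp r$. These facts give (iv).

**Lemma 4:** *For an infinite sequence of cycles, all of type* (A) *or all of type* (B)*, there is a function $F$ with the assigned gradients such that the gradient of $F-\frac12|x|^2$ has Lipschitz constant at most $\tau$. Its minimum is $F(0)=0$. At the iterates $F=\frac12|x|^2$, except that in case* (B) *the value at $y_j$ has the additional term $\frac12\delta^Te_j$, where $\delta$ is the first step of the cycle. If $\beta>0$ and $s>\frac12$, then $F$ has a hessian which is Hölder continuous with exponent $\beta$.*

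*Proof:* Let the centre $\xi_j$ be $y_j$ in case (A), and the first point of cycle $j$ in case (B). We first show that every iterate $x$ other than $\xi_j$ and $y_j$ satisfies

$$|x-\xi_j|\ge3R_j,\qquad R_j=c\,r_j|\xi_j|,\tag{20}$$

where $0<c<1$ depends only on $\tau$.

Measure the polar angle continuously along the path. By Lemma 3(iv), the angles of $x$ and $\xi_j$ differ by at least a constant multiple of $r_j$. If they differ by at most $\pi$, then (20) follows.

Otherwise the complete cycles lying between cycle $j$ and $x$ have $\sum r_i\ge c'$, for a constant $c'>0$. If these cycles precede cycle $j$, then $\sum r_i^2\ge c'r_j$. If they are the cycles $j+1,\ldots,l$, then by (14)

$$\sum r_i^2\ge\max(c'r_{l+1},\ r_{j+1}-r_{l+1}),$$

which is again at least a constant multiple of $r_j$. By Lemma 3(iv), the same is true of the difference between $\log|x|$ and $\log|\xi_j|$. This proves (20).

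The discs with centres $\xi_j$ and radii $R_j$ are therefore disjoint, and exclude the origin. Let $\chi$ be a smooth function supported in the unit disc, and equal to one on the disc of radius $\frac12$. Define

$$F(x)=\tfrac12|x|^2+\sum_j\chi\big((x-\xi_j)/R_j\big)\,Q_j(x-\xi_j).$$

In case (A) take $Q_j(w)=e_j^Tw$. In case (B) take $Q_j(w)=\frac12w^TE_jw$, where

$$E_j=(\kappa-1)vv^T+\omega_j(vv^{\perp T}+v^\perp v^T)$$

and $v,\kappa$ belong to the first step $\delta$ of the cycle. In this case $E_j\delta=e_j$ and $|\delta|<R_j/2$. So in both cases the gradients and values at the iterates are as stated.

The $j$th term of the sum has derivatives of order $i$ bounded by $O(\omega_jR_j^{2-i})$, for $0\le i\le3$. Also $R_j\to0$, because either $r_j\to0$, or $s=0$ and $|\xi_j|\to0$. As the supports are disjoint, the series and its gradient converge uniformly. The gradient of the sum has Lipschitz constant $O(\bar\omega)$, which is at most $\tau$ by the choice of $\bar\omega$.

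If $\beta>0$ and $s>\frac12$, then $\omega_j\to0$, so the hessians converge uniformly too. Moreover $\sum r_j^2<\infty$, so $|\xi_j|$ is bounded away from zero. The hessian of the $j$th term has Hölder constant $O(\omega_j/R_j^\beta)$, which is then bounded in $j$. At most two terms contribute at any pair of points, and the last assertion follows.

**Theorem 3:** *Let $0<\tau<\frac14$. In each of the following cases there are a function of two variables with $m=1-\tau$ and $L=1+\tau$, and a run of the algorithm using Fletcher's test, in which $N_k\asymp k^\nu$ as $k\to\infty$ and every step satisfies*

$$\tfrac12\le\frac{F^*-F}{g^T\delta}\le\tfrac12+\tau,\qquad0\le\frac{g^{*T}\delta}{g^T\delta}\le2\tau.\tag{21}$$

(i) *If $\frac12\le\nu<\frac23$, the run has $\log(f_0/f_k)\asymp k^{2-3\nu}$.*

(ii) *If $0<\beta<1$ and $2/(3-\beta)<\nu<1$, the hessian is Hölder continuous with exponent $\beta$, $\det H_k\to0$, and the iterates stay bounded away from the minimum.*

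Note that (21) implies (5) when $2\tau\le\sigma$, and that (ii) covers every $\nu$ in $(\frac23,1)$ on taking $\beta$ small.

*Proof:* Use cycles of type (A), with $s=(2-1/\nu)/(1+\beta)$, taking $\beta=0$ in case (i).

On every step except the second of a cycle, the two ratios in (21) are those for the function $\frac12|x|^2$. They equal $(1+\tau')/2$ and $\tau'$, where $0<\tau'\le\tau$. On the second step $\tau'=\tau$, and $e_j$ alters $g^T\delta$ only by a factor $1+O(\lambda_j/r_j)$. Thus (21) holds.

By Lemma 3(iii), as $j\to\infty$,

$$m_j\asymp\log(1/\lambda_j)\asymp j^{1-s(1+\beta)} .$$

An iteration $k$ in cycle $j$ therefore has $k\asymp j^{2-s(1+\beta)}=j^{1/\nu}$. Each cycle contains between one and three DFP updates, so $N_k\asymp j\asymp k^\nu$.

By Lemma 3(iv), $\log(f_0/f_k)\asymp\sum_{i=J}^jr_i^2$. In case (i), $0\le s<\frac12$ and this is of order $j^{1-2s}\asymp k^{2-3\nu}$. In case (ii), $s>\frac12$ and the sum is bounded. The remaining assertions follow from Lemmas 3 and 4.

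**Theorem 4:** *Let $0<\tau<\frac14$ and $0<\beta<1$. There is a function of two variables, whose hessian has eigenvalues in $[1-\tau,1+\tau]$ and is Hölder continuous with exponent $\beta$, on which Fletcher's basic algorithm fails from suitable initial data. Precisely, with test (4) and $\alpha=1$ on every iteration, each step has $\delta^T\gamma>0$ and $F^*-F\le\frac13g^T\delta$, yet $\det H_k\to0$ and the iterates stay bounded away from the minimum.*

*Proof:* Use cycles of type (B), with $\frac12<s<1/(1+\beta)$, and the function of Lemma 4. Strong convexity gives $\delta^T\gamma>0$. Scale each cycle as in Lemma 3.

On the first step, $F^*-F=g^T\delta+\frac12\kappa|\delta|^2$, where $-g^T\delta\asymp r|\delta|$ and $|\delta|=O(r^7)$. So $(F^*-F)/g^T\delta=1+O(r^6)$.

The second step has length $\asymp r$, and by (19) it ends within $O(r^7)$ of the point of its line nearest the origin. The perturbations of $g$ and $F$ at its start are $O(r^7)$ and $O(r^{14})$ respectively. So $(F^*-F)/g^T\delta=\frac12+O(r^6)$.

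Every unit step is therefore accepted. Since $\sum\omega_jr_j$ diverges and $\sum r_j^2$ converges, Lemma 3 shows that $\det H_k\to0$ while $|x_k|$ tends to a positive limit. This proves the theorem.
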